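\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\J}{\mathfrak{J}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Emb}{\operatorname{Emb}}
\newcommand{\dv}{\operatorname{div}}

\title{\bf Pre-Shape Gradient Flows: Global Convergence and Application to Mesh Quality Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Pre-shape calculus improves a surface mesh by steepest descent for a density tracking functional in a linear elasticity metric.
Stationary points of this functional are known to be global minimizers, but this does not say whether the descent reaches one or destroys the mesh on the way.
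We prove that the shape-preserving gradient flow exists for all times and converges exponentially to an exact solution.
This holds on every smooth closed hypersurface, in every dimension, for all smooth positive targets and initial node densities.
The time needed to reach a given accuracy has a bound which is independent of the initial mesh.
Among isotropic Sobolev metrics of order $s>0$, this uniform recovery holds exactly for $s<1$, and the elasticity metric has $s=1/2$.
For simultaneous shape and mesh optimization we show that the parameterization cannot break down before the shape does.
\end{abstract}

\section{Introduction}

A routine that moves the nodes of a mesh is of use only while the cells neither collapse nor become arbitrarily large.
Luft and Schulz \cite{LS1} turn this requirement into an optimization problem on the pre-shape space $\Emb(M,\D)$ of parameterized hypersurfaces in a hold-all domain $\D\subset\R^{n+1}$.
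A pre-shape $\varphi$ carries a density of nodes $\rho_\varphi$ on its shape $\Gamma=\varphi(M)$.
Given a target density $f_\Gamma$, the parameterization tracking problem is to minimize
\begin{equation}\label{eq:J}
\J(\varphi)=\frac12\int_\Gamma(\rho_\varphi-f_\Gamma)^2\,\dd\sigma .
\end{equation}
They show that every fiber, i.e.\ the set of parameterizations of one shape, contains a zero of $\J$, and that every point which is stationary along its fiber is such a zero.
They compute solutions by steepest descent in a linear elasticity metric, and in \cite{LS2} they run this descent together with a shape optimization.

These results identify the limit of the descent if there is one.
They do not exclude that the descent lowers $\J$ steadily and still leaves the space of embeddings, in finite or infinite time.
In this paper we settle this question for the flow in continuous space and time, with no smallness or symmetry assumption.
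\begin{itemize}
\item On a fixed shape the flow is global and converges in $C^\infty$ to a zero of $\J$. The surrounding volume mesh is deformed by uniformly bi-Lipschitz maps. Moreover
\[
\|\rho_{\varphi_t}-f_\Gamma\|_{C^k}\le C_k\,e^{-\lambda t}\qquad\text{for }t\ge T_0,
\]
where $T_0$, $\lambda$ and $C_k$ \emph{do not depend on the initial mesh} (Theorem \ref{thm:fixed}).
\item The flow exists over every smooth path of shapes. Over a bounded path, a large weight $\kappa$ in front of $\J$ keeps the density error of order $1/\kappa$ for all times after an initial layer, whether or not the shapes converge (Theorem \ref{thm:moving}).
\item The gradient implemented in \cite{LS1,LS2} is not projected onto the fiber, so it may move the shape. Its flow can become singular only if the unparameterized shape does (Theorem \ref{thm:criterion}).
\item The uniform estimate holds for all isotropic metrics of Sobolev order $0<s<1$ and for none of order $s\ge1$ (Theorem \ref{thm:general} and Proposition \ref{prop:sharp}). This gives a criterion for the choice of gradient representation, a question raised at the end of \cite{LS1}.
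\end{itemize}

The elasticity metric controls only the $H^{1/2}$-norm of the velocity on $\Gamma$, which is far too little to generate diffeomorphisms.
Regularity has to come from the equation for the density.
This equation is quasilinear and nonlocal, and it degenerates where nodes are scarce.
Its compressible transport term scales like its diffusion.
The proof has three main parts: a gradient inequality whose constant is the same for all meshes, a H\"older estimate in which diffusion absorbs transport, and an entropy argument showing that regions of low density disappear in bounded time.

\paragraph{Literature Review}
Diffeomorphisms with prescribed Jacobian go back to Moser \cite{Moser}, and Liao and Anderson \cite{LA} used his construction to deform meshes.
There the path of densities is prescribed in advance, whereas a descent method has to find it.
For moving mesh equations, nonsingularity on a fixed finite mesh has been proved for energies that blow up on degenerate cells \cite{HK,Li}.
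The functional \eqref{eq:J} has no barrier against vanishing density.
The elasticity metric was introduced to shape optimization in \cite{SSW}, and \cite{CLLT} is a recent alternative for choosing the mesh velocity.
Gradient flows on diffeomorphism groups are used for density matching in \cite{BJM}, and \cite{BKM} proves well-posedness of such a flow for image registration.
We are not aware of a global existence or convergence theorem for the descent of \cite{LS1}.

For a flat shape and a constant target, the principal part of our density equation is
$\partial_t\rho=\dv(\rho\nabla(-\Delta)^{-s}\rho^2/2)$.
This is one of the nonlocal porous medium equations of \cite{BIK}, see also \cite{CV1}.
H\"older continuity of weak solutions on $\R^n$ is known for equations of this family \cite{CSV,CV2,ITV}, with $s=1/2$ as the delicate case.
For linear pressure, local classical solutions are constructed in \cite{CJ}, and global ones in one dimension in \cite{DKRT}.
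Here we need smoothness in every dimension on a curved shape, a nonconstant target, an operator that is known only up to lower order terms, and a lower bound that forgets the initial datum.

Several of our tools come from the theory of critical drift-diffusion equations.
We use pointwise identities and lower bounds at extrema as in \cite{CC,CVi}, and the two-point method of \cite{KNV}.
A small H\"older exponent serves as the small parameter as in \cite{Sil,CTV}, and velocity increments are bounded by the dissipation as in \cite{DKV,CVi}.
Proposition \ref{prop:vacuum} plays the role of the De Giorgi lemma for lower bounds in \cite{CSV}.

\section{General Theory for Tracking Flows}\label{sec:general}

\paragraph{Notation and Standard Facts}
Throughout, $M\subset\R^{n+1}$ is a smooth, closed, connected hypersurface and $n\ge1$.
Distances $|x-y|$, balls, the measure $\dd y$, the Laplacian $\Delta$ and all norms refer to this fixed embedding.
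We write $\|\cdot\|_q$ for the $L^q$-norm and $\delta w=w(x)-w(y)$.

Let $\Psi^m$ denote the pseudodifferential operators of order $m$ and type $(1,0)$.
Boundedness of a family in $\Psi^m$ or $C^\infty$ refers to the Fr\'echet topology.
We use the standard calculus \cite[Ch.~7 and 13]{Taylor}.
It includes G\aa rding's inequality and the mapping properties on H\"older--Zygmund spaces and on the Sobolev spaces $H^{j,q}$, $1<q<\infty$.
For $P$ in a bounded subset of $\Psi^m$ with $-n<m<2$ we also have the following.
\begin{itemize}
\item[(P1)] Off the diagonal, the kernel satisfies $|\nabla_x^jP(x,y)|\le C|x-y|^{-n-m-j}$ for $j=0,1$.
\item[(P2)] If $w$ is supported in a ball of radius $r\le1$ and $|\nabla^jw|\le r^{-j}$ for $j\le n+3$, then $|Pw|\le Cr^{-m}$.
\item[(P3)] If $w$ is continuous, smooth near $x$, and vanishes at $x$ to order $j\in\{1,2\}$ with $j>m$, then $Pw(x)=\int P(x,y)w(y)\,\dd y$.
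\end{itemize}
Property (P2) follows from $|\hat w(\zeta)|\le Cr^n(1+r|\zeta|)^{-n-3}$ in a chart.
Property (P3) follows from (P2), since the part of $w$ in $B(x,r)$ contributes $O(r^{j-m})$.

\paragraph{Tracking Flows}
We first study the density on the fixed manifold $M$.
A moving shape appears as a time-dependent metric and a drift.

\begin{definition}[Tracking Data and Tracking Flow]\label{def:data}
Let $s>0$ and $\beta=2-2s$.
\emph{Tracking data of order $s$} consist of Riemannian metrics $h_t$ with volume measures $\sigma_t$, targets $f_t$ with $\int f_t\,\dd\sigma_t=1$, vector fields $b_t$, and operators $S_t$ from $1$-forms to vector fields.
They are smooth in $t\ge0$ and satisfy:
\begin{itemize}
\item[(i)] The pairs $(h_t,f_t)$ lie in a $C^\infty$-compact set of metrics and positive functions. The families $b_t$, $\partial_tf_t$ and $\vartheta_t$ are bounded in $C^\infty$, where $\partial_t\sigma_t=\vartheta_t\sigma_t$.
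\item[(ii)] The $S_t$ are bounded in $\Psi^{-2s}$ and symmetric with respect to $\sigma_t$, and $\int\xi(S_t\xi)\,\dd\sigma_t\ge c\|\xi\|_{H^{-s}}^2$.
\item[(iii)] (Isotropy.) The operators $L_t=-\dv_tS_t\,\dd$ differ from $a_t(1-\Delta_{h_t})^{\beta/2}$ by a bounded family in $\Psi^{\beta-1}$, where the $a_t$ lie in a $C^\infty$-compact set of positive functions.
\end{itemize}
The \emph{tracking flow} is the equation
\begin{equation}\label{eq:flow}
\partial_t\rho+\dv_t(\rho u)+\vartheta\rho=0,\qquad u=b-S\big(\rho\,\dd(\rho-f)\big),
\end{equation}
for smooth $\rho>0$ with $\int\rho_t\,\dd\sigma_t=1$. The data are \emph{static} if they do not depend on $t$ and $b=0$.
\end{definition}

The normalization is preserved by \eqref{eq:flow}.
For static data, $u$ is the negative gradient of \eqref{eq:J} in the $H^s$-metric given by $S^{-1}$.
We put
\[
f_*=\inf_{t,x}f_t(x),\qquad \nu_k(t)=\|b_t\|_{C^{k+1}}+\|\vartheta_t\|_{C^k}+\|\partial_tf_t\|_{C^k}.
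\]
Unless stated otherwise, constants $c,C>0$ depend only on the bounds for the data and never on the solution.

\paragraph{A Global Gradient Inequality}
The next result is a quantitative form of \cite[Prop.~3]{LS1}.
It needs no upper or lower bound on the density.

\begin{proposition}[Gradient Inequality]\label{prop:PL}
For all $t$ and all smooth $\rho>0$ with $\int\rho\,\dd\sigma_t=1$,
\[
\|\rho-f_t\|_2\le C\,\|\rho\,\dd(\rho-f_t)\|_{H^{-1}}.
\]
\end{proposition}

\begin{proof}
Put $\eta=\rho-f$, $p=\rho^2/2$ and $\xi=\rho\,\dd\eta=\dd p-\rho\,\dd f$.
We use the inequality $\|w\|_2\le C\|\dd w\|_{H^{-1}}+C|\int w\,\dd\sigma|$, which holds because $M$ is connected.

\emph{Step 1.} It gives $\|p\|_2\le C(\|\xi\|_{H^{-1}}+\|\rho\|_2+\|\rho\|_2^2)$.
By H\"older's inequality, $\|\rho\|_2^2\le\|\rho\|_1^{2/3}\|\rho\|_4^{4/3}\le C\|p\|_2^{2/3}$. Hence
\begin{equation}\label{eq:PL1}
\|p\|_2+\|\eta\|_2\le C(1+\|\xi\|_{H^{-1}}).
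\end{equation}

\emph{Step 2.} We claim that $\|\xi_j\|_{H^{-1}}\to0$ implies $\|\eta_j\|_2\to0$ for any sequence of times and densities.
Pass to a subsequence with $(h_j,f_j)\to(h,f)$.
By \eqref{eq:PL1}, $\rho_j\,\dd f_j$ is bounded in $L^2$ and thus precompact in $H^{-1}$.
Along a further subsequence $p_j\to p$ in $L^2$, and so $\rho_j\to\rho=\sqrt{2p}$ in $L^4$.
The limit satisfies $\dd p=\rho\,\dd f$ and $\int(\rho-f)\,\dd\sigma=0$.

The function $\sqrt{2p+\varepsilon}$ has differential $\rho\,\dd f/\sqrt{\rho^2+\varepsilon}$.
Letting $\varepsilon\to0$ shows that $\rho$ is Lipschitz and that $\rho-f$ is locally constant on $\{\rho>0\}$.
The maximum of $\rho-f$ is nonnegative, so it is attained only where $\rho>0$.
The set of maximum points is therefore open and closed. This forces $\rho=f$.

\emph{Step 3.} Let $G=\eta+\eta^2/(2f)=\eta(\rho+f)/(2f)$. Then
\[
|G|\ge c(|\eta|+\eta^2),\qquad \Big|\int G\,\dd\sigma\Big|\le C\|\eta\|_2^2,\qquad f\,\dd G=\xi-\frac{\eta^2}{2f}\,\dd f .
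\]
Since $L^q\subset H^{-1}$ for some $q<2$, we have $\|\eta^2\|_{H^{-1}}\le\varepsilon\|\eta^2\|_2+C_\varepsilon\|\eta\|_2^2$.
Apply the inequality from the start of the proof to $G$ and absorb $\|\eta^2\|_2$. This yields
$\|\eta\|_2\le C\|\xi\|_{H^{-1}}+C\|\eta\|_2^2$.
By Step 2 the last term can be absorbed when $\|\xi\|_{H^{-1}}$ is below a fixed threshold.
Above the threshold, \eqref{eq:PL1} gives the claim.
\end{proof}

\paragraph{Regularity}
The a priori estimates do not use the gradient structure.
We prove them for a larger class of equations, which will be needed in Theorem \ref{thm:criterion}.
From now on $p=\rho^2/2$.

\begin{definition}[Equations of Type $\beta$]\label{def:type}
Let $0<\beta<2$. A smooth function $\rho>0$ on $M\times[t_0,t_1)$ with $\|\rho_t\|_1\le C$ \emph{solves an equation of type $\beta$} if
\begin{equation}\label{eq:type}
\partial_t\rho+u\cdot\nabla\rho=-\rho\,\Theta,\qquad u=Rp+Q\rho+b,\qquad \Theta=Lp+B\rho+\theta .
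\end{equation}
Here $L_t\in\Psi^\beta$, $R_t,B_t\in\Psi^{\beta-1}$, $Q_t\in\Psi^{\beta-2}$ and $b_t,\theta_t\in C^\infty$ are bounded families with $L1=0$ and $R1=0$, and $K(x,y)=-L(x,y)$ satisfies
\begin{equation}\label{eq:K}
K(x,y)\ge c\,|x-y|^{-n-\beta}-C .
\end{equation}
\end{definition}

A tracking flow of order $0<s<1$ is of type $\beta=2-2s$, with $R=-S\dd$, $Q\rho=S(\rho\,\dd f)$, $B=\dv Q$ and $\theta=\vartheta+\dv b$.
Indeed, away from the origin the inverse Fourier transform of $|\zeta|^\beta$ is a negative multiple of $|z|^{-n-\beta}$.
So \eqref{eq:K} follows from isotropy and (P1).

Applying (P3) to $(v-v(x))(w-w(x))$ gives, for smooth $v$ and $w$,
\begin{equation}\label{eq:CC}
\big(vLw+wLv-L(vw)\big)(x)=\int K(x,y)\,\delta v\,\delta w\,\dd y .
\end{equation}
The maxima and minima considered below are locally Lipschitz in $t$.
At almost every time, their derivative is the time derivative at any extremal point.

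\begin{proposition}[Bounds for the Density]\label{prop:bounds}
There is $A_0\ge1$ such that every solution of an equation of type $\beta$ satisfies $\rho_t\le\max\{A_0,\max\rho_{t_0}\}$ for all $t$, and $\rho_t\le A_0$ for $t\ge t_0+1$.
If $\rho\le A$, then $\min\rho_t\ge e^{-C(A)(t-t_0)}\min\rho_{t_0}$.
\end{proposition}

\begin{proof}
Let $\rho_t$ attain its maximum $m$ at $x$ and put $w=m-\rho$.
Then $mw/2\le p(x)-p\le m^2$.
By (P1), (P3) and \eqref{eq:K},
\[
\Theta(x)\ge(cm-C)\int\frac{w(y)}{|x-y|^{n+\beta}}\,\dd y-C(1+m^2).
\]
The set $\{w<m/2\}$ has measure at most $C/m$.
For large $m$ it fills at most half of a ball around $x$ of radius $Cm^{-1/n}$, so the integral is at least $cm^{1+\beta/n}$.
Hence $\dot m=-m\Theta(x)\le-m^3$ whenever $m\ge A_0$, for a suitable $A_0$.
This gives both upper bounds.

At a minimum point $x$ put $w=\rho-\rho(x)$. Then $p-p(x)\ge w^2/2$, and
\[
\Theta(x)\le\int\frac{-cw^2+Cw|x-y|}{|x-y|^{n+\beta}}\,\dd y+C(A)\le C\int|x-y|^{2-n-\beta}\,\dd y+C(A).
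\]
The right side is bounded because $\beta<2$. This gives the lower bound.
\end{proof}

The next estimate breaks the critical scaling.
Estimating $u$ in a H\"older norm would not suffice: for $\beta=1$ the norm of $R$ on $C^\gamma$ grows like $1/\gamma$, which cancels the gain from a small exponent.

\begin{proposition}[H\"older Estimate]\label{prop:holder}
For every $A\ge1$ there are $\gamma\in(0,\beta/2]$ and $H_0,c>0$ with the following property.
If $\rho$ solves an equation of type $\beta$ and $A^{-1}\le\rho\le A$, then
\[
H(t)=\sup_{x\ne y}\frac{p_t(x)-p_t(y)}{|x-y|^\gamma}
\]
satisfies $\dot H\le-cH^2$ at almost every time at which $H\ge H_0$.
\end{proposition}

\begin{proof}
Let $0<\gamma\le\beta/2$. Constants may depend on $A$ but not on $\gamma$.
Since $p$ is smooth, the supremum is attained at some $x\neq y$.
Put $r=|x-y|$ and $\omega=p(x)-p(y)=Hr^\gamma\le A^2$.
For $H\ge A^2$ we have $r\le r^\gamma\le A^2/H$, so $r$ is as small as we wish if $H_0$ is large.
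The quotient is stationary in $x$ and $y$, so we may compute $\dot H$ while moving both points with velocity $u$:
\begin{equation}\label{eq:Hdot}
r^\gamma\dot H\le-2p(x)\Theta(x)+2p(y)\Theta(y)+\gamma\,\omega\,\frac{|u(x)-u(y)|}{r}.
\end{equation}

\emph{Step 1: barriers.} For $a\in\{x,y\}$ let $\phi_a(z)=\omega\big((|z-a|/r)^\gamma-1\big)$, and put
\[
W_x=p(x)+\phi_y-p,\qquad W_y=p-p(y)+\phi_x .
\]
By the definition of $H$ we have $0\le W_a\le CH$.
Also $W_a$ is smooth near $a$ and $W_a(a)=0$, so it vanishes there to second order. Define
\[
D_a=\int\frac{W_a(z)}{|z-a|^{n+\beta}}\,\dd z,\qquad D=D_x+D_y .
\]
On the annulus $2r\le|z-x|\le3r$ we have $W_x+W_y=\omega+\phi_x+\phi_y\ge\omega$. Therefore
\begin{equation}\label{eq:D}
\omega r^{-\beta}\le CD,\qquad 1\le H\le\omega r^{-\beta/2}\le Cr^{\beta/2}D .
\end{equation}

\emph{Step 2: the rate of expansion.}
On $B(x,r/2)$ we have $|\nabla^j\phi_y|\le C_j\gamma\omega r^{-j}$ for all $j\ge0$.
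On all of $M$ we have
\[
|\phi_y(z)|\le\gamma\omega\,\Big|\log\frac{|z-y|}{r}\Big|\,\Big(1+\frac{|z-y|}{r}\Big)^{\beta/2}.
\]
Split $\phi_y$ by a cutoff supported in $B(x,r/2)$ and equal to $1$ on $B(x,r/4)$.
Properties (P2) and (P1) give $|L\phi_y(x)|\le C\gamma\omega r^{-\beta}$.
By (P3), \eqref{eq:K} and \eqref{eq:D},
\[
Lp(x)=L\phi_y(x)+\int K(x,z)W_x(z)\,\dd z\ge cD_x-C(\gamma+r^{\beta/2})D .
\]

Next, (P3) and $|\delta\rho|\le A|\delta p|$ give
\[
|B\rho(x)|\le C+C\int|p(z)-p(x)|\,|z-x|^{1-n-\beta}\,\dd z .
\]
On $B(x,r/2)$ we have $|p-p(x)|\le W_x+C\omega|z-x|/r$, so this ball contributes at most $C(rD_x+\omega r^{1-\beta})\le CrD$.
Outside it, $|p-p(x)|\le C\omega(|z-x|/r)^{\beta/2}$, which contributes at most $C\omega r^{-\beta/2}$.
Thus $|B\rho(x)|+|\theta(x)|\le Cr^{\beta/2}D$ by \eqref{eq:D}.
The same arguments apply at $y$ with $p=p(y)-\phi_x+W_y$. We obtain
\begin{equation}\label{eq:Theta}
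\Theta(x)\ge cD_x-C(\gamma+r^{\beta/2})D,\qquad-\Theta(y)\ge cD_y-C(\gamma+r^{\beta/2})D .
\end{equation}

\emph{Step 3: the velocity.}
Let $\chi$ be a cutoff supported in $B(x,4r)$ and equal to $1$ on $B(x,3r)$.
Since $R1=0$, we have $Rp=Rp_1+Rp_2$ with $p_1=\chi(p-p(x))$ and $p_2=(1-\chi)(p-p(x))$.
By (P1) with $j=1$,
\[
|Rp_2(x)-Rp_2(y)|\le Cr\int_{|z-x|\ge3r}\frac{\omega\,(|z-x|/r)^{\beta/2}}{|z-x|^{n+\beta}}\,\dd z\le C\omega r^{1-\beta}.
\]
At $x$ write $p_1=\chi\phi_y-\chi W_x$.
Splitting as in Step 2 gives $|R(\chi\phi_y)(x)|\le C\omega r^{1-\beta}$.
Since $W_x\ge0$, properties (P1) and (P3) give $|R(\chi W_x)(x)|\le CrD_x$.
At $y$ write $p_1=\chi W_y-\chi(\phi_x+\omega)$ and argue in the same way.
Finally, $Q$ maps $L^\infty$ to $C^{1-\beta/2}$, so the increment of $Q\rho+b$ is at most $Cr^{1-\beta/2}$.
With \eqref{eq:D} these bounds add up to
\begin{equation}\label{eq:du}
|u(x)-u(y)|\le CrD .
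\end{equation}

\emph{Step 4.} Insert \eqref{eq:Theta} and \eqref{eq:du} into \eqref{eq:Hdot}.
As $p$ is bounded above and below,
\[
r^\gamma\dot H\le-(c-C\gamma-Cr^{\beta/2})D .
\]
Fix $\gamma$ small and $H_0$ large. Then $\dot H\le-cHr^{-\beta}$ by \eqref{eq:D}, and $r^{-\beta}\ge r^{-\gamma}\ge H/A^2$.
\end{proof}

Once $p$ is H\"older continuous, energy estimates close.
Fix vector fields $Z_1,\dots,Z_{n+1}$ spanning every tangent space of $M$, and let $Z^I$ denote their products. Put
\[
\langle v,w\rangle_k=\sum_{|I|\le k}\int Z^Iv\,Z^Iw\,\dd y,\qquad |w|_k^2=\langle w,w\rangle_k .
\]
Equation \eqref{eq:type} reads $\partial_tp=F_t(p)$ with $F_t(p)=-u\cdot\nabla p-2p\Theta$.

\begin{proposition}[Energy Estimate]\label{prop:energy}
Let $k\ge1$ and $0<\gamma\le\beta/2$. For every smooth function $\rho$ with $A^{-1}\le\rho\le A$ and $\|p\|_{C^\gamma}\le A$,
\[
\langle F_t(p),p\rangle_k\le-c\,\|p\|^2_{H^{k+\beta/2}}+C,
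\]
where $c$ and $C$ also depend on $k$, $\gamma$ and $A$.
\end{proposition}

\begin{proof}
Let $\bar k=k+\beta/2$ and $N=1+\|p\|_{H^{\bar k}}$.
Call a term \emph{harmless} if it is bounded by $CN^{2-\varepsilon}$ for some $\varepsilon>0$.
The Moser estimate for compositions \cite[Ch.~13]{Taylor} gives $\|\rho\|_{H^{\bar k}}\le CN$, and clearly $\|\rho\|_{C^\gamma}\le C$.
Interpolating each Littlewood--Paley block between $L^2$ and $L^\infty$ and summing gives
\[
\|p\|_{H^{j,2/\tau}}+\|\rho\|_{H^{j,2/\tau}}\le CN^\tau\qquad\text{if }\gamma<j<\bar k,\quad\frac{j-\gamma}{\bar k-\gamma}<\tau<1 .
\]
Consider a product of three factors, each an operator of order at most $j_i\in(\gamma,\bar k)$ applied to $p$ or $\rho$, with $\sum j_i\le2\bar k$.
Since $\sum(j_i-\gamma)/(\bar k-\gamma)<2$, we can choose exponents with $\sum\tau_i<2$.
By H\"older's inequality the integral of such a product is harmless.

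For $|I|\le k$ and $w=Z^Ip$ we have $Z^IF_t(p)=-u\cdot\nabla w-2pLw+G_1+G_2$, where
\[
G_1=-[Z^I,u\cdot\nabla]p-2[Z^I,p]\Theta,\qquad G_2=-2p\big([Z^I,L]p+Z^IB\rho+Z^I\theta\big).
\]
All terms containing $b$ or $\theta$ are bounded by $C(1+|p|_k^2)$ after integration against $w$, and so are harmless.
The remaining terms of $wG_1$ are triple products of orders at most $k$, $i+\beta-1$ and $k+1-i$, with $1\le i\le k$.
After an integration by parts, $w\,u\cdot\nabla w$ gives triple products of orders $k,k,\beta$.
All of these are harmless.
So is $\int wG_2$, because $G_2$ has order at most $k+\beta-1<\bar k$.
By \eqref{eq:CC},
\[
-2\int p\,wLw=-\int w^2L^*p-\iint p(x)K(x,y)(\delta w)^2\,\dd y\,\dd x .
\]
The first term on the right is harmless.
By \eqref{eq:K} the second is at most $-c\|w\|^2_{H^{\beta/2}}+C\|w\|_2^2$.
Summing over $I$ and using Young's inequality proves the claim.
\end{proof}

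\begin{corollary}[Smoothness]\label{cor:smooth}
Let $\rho$ solve an equation of type $\beta$ on $[t_0,t_1)$.
\begin{itemize}
\item[(i)] If $t_1<\infty$, then $\rho_t$ and $1/\rho_t$ are bounded in $C^\infty$ on $[t_0,t_1)$.
\item[(ii)] If $A^{-1}\le\rho\le A$, then $\|\rho_t\|_{C^k}\le C(k,A)$ for all $k$ and all $t\ge t_0+2$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), apply Propositions \ref{prop:bounds}, \ref{prop:holder} and \ref{prop:energy} in this order.
For (ii), Proposition \ref{prop:holder} gives $H\le C(A)$ for $t\ge t_0+1$, whatever $H(t_0)$ is.
Interpolation gives $|p|_k\le C\|p\|_{H^{\bar k}}^{k/\bar k}$, so from then on $\frac{\dd}{\dd t}|p|_k^2\le-c|p|_k^{2\bar k/k}+C$.
As $\bar k>k$, this bounds $|p|_k$ for $t\ge t_0+2$ independently of its earlier values.
\end{proof}

\paragraph{Removal of Coarse Regions}
The lower bound in Proposition \ref{prop:bounds} decays in time and depends on the initial mesh.
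To replace it we use an entropy that stays bounded at $\rho=0$, together with a level that moves.

\begin{proposition}[Lower Bound in Bounded Time]\label{prop:vacuum}
Let $0<s<1$. There are $\delta_0,\tau\in(0,1]$ such that every solution of the tracking flow on $[0,\infty)$ satisfies
\[
t_0\ge1,\quad\|\rho_{t_0}-f_{t_0}\|_2\le\delta_0\qquad\Longrightarrow\qquad\rho_{t_0+\tau}\ge f_*/4 .
\]
\end{proposition}

\begin{proof}
By Proposition \ref{prop:bounds}, $\rho\le A_0$ for $t\geq t_0$.
Fix $\varepsilon\in(0,1]$ with $1+1/(1+\varepsilon)>\beta$.
For $\ell\in[f_*/4,f_*/2]$ put
\[
v=(\ell^\varepsilon-\rho^\varepsilon)_+,\qquad w=(\ell^2-\rho^2)_+,\qquad G_\ell(\rho)=\rho\int_\rho^\infty\frac{(\ell^\varepsilon-z^\varepsilon)_+}{z^2}\,\dd z .
\]
Both $v$ and $w$ are comparable to $(\ell-\rho)_+$.
The function $G_\ell$ is positive exactly for $\rho<\ell$, and
\[
G_\ell-\rho G_\ell'=v,\qquad\partial_\ell G_\ell=\varepsilon\ell^{\varepsilon-2}(\ell-\rho)_+,\qquad G_\ell\le v\,(1-\rho/\ell)_+\le Cw^2 .
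\]
Let $\ell(t)=f_*/2-\Lambda(t-t_0)$ and $\tau=f_*/(4\Lambda)$, with $\Lambda\ge f_*$ to be chosen.
On $[t_0,t_0+\tau]$, equation \eqref{eq:flow} shows that $E(t)=\int G_{\ell(t)}(\rho_t)\,\dd\sigma_t$ satisfies
\begin{equation}\label{eq:E}
\dot E\le\int v\,(Lp+B\rho+\theta)\,\dd\sigma_t-c\Lambda\|w\|_1 .
\end{equation}

Put $\mathcal D=\iint|\delta v|\,|\delta p|\,|x-y|^{-n-\beta}\,\dd y\,\dd x$.
Integrate \eqref{eq:CC} with respect to $\sigma_t$ and use the symmetry of $L$.
The resulting identity extends to the Lipschitz function $v$ by approximation.
Since $\delta v\,\delta p\le0$, it gives
\[
\int vLp\,\dd\sigma_t=\frac12\iint K\,\delta v\,\delta p\,\dd y\,\dd\sigma_t(x)\le-c\mathcal D+C\|w\|_1 .
\]
By (P1) and (P3),
\[
\Big|\int vB\rho\,\dd\sigma_t\Big|\le C\|w\|_1+C\iint v(x)\,|\delta\rho|\,|x-y|^{1-n-\beta}\,\dd y\,\dd x .
\]
We have $|\delta v|\ge\min\{v(x),|\delta(\rho^\varepsilon)|\}\ge c\,v(x)|\delta(\rho^\varepsilon)|$, and also
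\[
|\delta(\rho^\varepsilon)|\,|\delta p|\ge\frac\varepsilon2\max\{\rho(x),\rho(y)\}^\varepsilon|\delta\rho|^2\ge\frac\varepsilon2|\delta\rho|^{2+\varepsilon}.
\]
So for any $m\ge1$, the region $|\delta\rho|^{1+\varepsilon}\ge m|x-y|$ contributes at most $C\mathcal D/m$ to the last double integral.
By the choice of $\varepsilon$, its complement contributes at most $C(m)\|w\|_1$.
We fix $m$ large and then $\Lambda$ large. Then \eqref{eq:E} becomes
\[
\dot E\le-cY,\qquad Y=\mathcal D+\|w\|_1 .
\]

Now $w$ is a Lipschitz function of $v$ and also of $p$, so $(\delta w)^2\le C|\delta v||\delta p|$.
As $w$ is bounded, this gives $Y\ge c\|w\|_{H^{\beta/2}}^2\ge c\|w\|_q^2$ for some $q>2$.
For a suitable $\alpha\in(0,1)$,
\[
E\le C\|w\|_2^2\le C\|w\|_1^{2\alpha}\|w\|_q^{2-2\alpha}\le CY^{1+\alpha}.
\]
Thus $\dot E\le-cE^{1/(1+\alpha)}$.
Since $\ell\le f$, we have $E(t_0)\le C\delta_0^2$.
For small $\delta_0$ it follows that $E(t_0+\tau)=0$, which is the claim.
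\end{proof}

\paragraph{Global Existence and Convergence}
We can now prove the main result of this section.

\begin{theorem}[Global Convergence of Tracking Flows]\label{thm:general}
Consider tracking data of order $0<s<1$.
\begin{itemize}
\item[(i)] For every smooth $\rho_0>0$ with $\int\rho_0\,\dd\sigma_0=1$, the tracking flow has a unique smooth positive solution on $[0,\infty)$.
\item[(ii)] There are $\varepsilon_0,\lambda,T_0,C_k>0$, independent of $\rho_0$, with the following property. If $\sup_t\nu_0(t)\le\varepsilon_0$, then for all $t\ge T_0$ and all $k$ we have $\rho_t\ge f_*/4$ and
\begin{equation}\label{eq:main}
\|\rho_t-f_t\|_{H^k}\le C_k\Big(e^{-\lambda t}+\int_0^te^{-\lambda(t-t')}\nu_k(t')\,\dd t'\Big).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
For (i), fix $k>n/2+3$ and consider $\partial_tp=\varepsilon\Delta p+F_t(p)$ with $0<\varepsilon\le1$.
The map $F_t$ is smooth from the positive functions in $H^k$ to $H^{k-\max\{1,\beta\}}$, so it loses fewer than two derivatives.
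The problem is therefore semilinear parabolic.
It has a smooth solution, which continues as long as $|p|_k$ and $1/\min p$ stay bounded \cite[Ch.~15]{Taylor}.

We have $\langle\Delta p,p\rangle_k\le C|p|_k^2$.
While $|p|_k\le|p_0|_k+1$ and $p\ge\frac12\min p_0$, Proposition \ref{prop:energy} bounds $\frac{\dd}{\dd t}|p|_k^2$ from above, and the equation bounds $|\partial_tp|$.
So these two conditions persist for a time independent of $\varepsilon$.
During this time Proposition \ref{prop:energy} bounds all higher norms as well.
As $\varepsilon\to0$, a subsequence converges to a smooth local solution of \eqref{eq:flow}.

The difference $w=p_1-p_2$ of two solutions satisfies $\partial_tw+u_1\cdot\nabla w+2p_1Lw=B'w$ with $B'\in\Psi^{\max\{\beta-1,0\}}$.
G\aa rding's inequality gives $\frac{\dd}{\dd t}\|w\|_2^2\le C\|w\|_2^2$, hence uniqueness.
By Corollary \ref{cor:smooth}(i), a solution on a finite interval extends smoothly and positively to the endpoint and can be restarted there. This proves (i).

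For (ii), the error $\eta=\rho-f$ solves
\begin{equation}\label{eq:eta}
\partial_t\eta+P_t\eta=-\dv(\rho b)-\vartheta\rho-\partial_tf,\qquad P_t\eta=-\dv\big(\rho\,S(\rho\,\dd\eta)\big).
\end{equation}
Let $z(t)^2=\int\eta^2\,\dd\sigma_t$.
Coercivity of $S$ and Proposition \ref{prop:PL} give $\int\eta P_t\eta\,\dd\sigma_t\ge\lambda z^2$ for some $\lambda>0$.
Also $\int\eta\dv(\rho b)\,\dd\sigma_t=\int(\eta\dv(fb)+\frac12\eta^2\dv b)\,\dd\sigma_t$. Hence
\begin{equation}\label{eq:z}
\tfrac12\tfrac{\dd}{\dd t}z^2\le-\lambda z^2+C\nu_0\,(z+z^2).
\end{equation}
For $t\ge1$ we have $z\le C$ by Proposition \ref{prop:bounds}.
So \eqref{eq:z} gives \eqref{eq:main} for $k=0$ and $t\ge1$.

If $\varepsilon_0$ is small, there is thus $T_1\ge1$, independent of $\rho_0$, such that $\|\eta_t\|_2\le\delta_0$ for all $t\ge T_1$.
Proposition \ref{prop:vacuum} gives $\rho_t\ge f_*/4$ for all $t\ge T_1+1$.
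By Corollary \ref{cor:smooth}(ii), $\rho_t$ is bounded in $C^\infty$ for $t\ge T_0=T_1+3$, independently of $\rho_0$.

For these times $P_t$ is a bounded, uniformly elliptic family in $\Psi^\beta$ with positive principal symbol.
G\aa rding's inequality and interpolation give $\langle P_t\eta,\eta\rangle_k\ge2\lambda|\eta|_k^2-C_kz^2$.
By \eqref{eq:eta},
\[
\tfrac{\dd}{\dd t}|\eta|_k\le-2\lambda|\eta|_k+C_k(z+\nu_k)\qquad\text{for almost all }t\ge T_0 .
\]
Gronwall's lemma and the case $k=0$ yield \eqref{eq:main}.
\end{proof}

The restriction $s<1$ cannot be removed. Smoother gradients do not forget a bad initial mesh.

\begin{proposition}[Sharpness of the Order]\label{prop:sharp}
Consider static tracking data of order $s\ge1$.
For all $A,T>0$ there is $C$ such that every smooth solution on $[0,T]$ with $\rho_0\le A$ satisfies $\min\rho_T\le C\min\rho_0$.
In particular, no positive lower bound holds at a fixed time uniformly in $\rho_0$.
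\end{proposition}

\begin{proof}
Equation \eqref{eq:type} still holds, with $\Theta=Lp+B\rho$.
The tracking functional decreases, so $\|\rho\|_2\le C(A)$.
Write $L=L_0+L_1$ with $L_0=a(1-\Delta_h)^{1-s}$.
The operator $L_0$ preserves positivity and is bounded on $L^\infty$, while $L_1,B\in\Psi^{1-2s}$.
We claim that $\Theta\ge-C(A)$ at maximum points of $\rho$.

If $s=1$, the kernels of $L_1$ and $B$ are uniformly integrable.
So $|L_1p|+|B\rho|\le\varepsilon\max p+C(\varepsilon,A)$ for every $\varepsilon>0$, while $L_0p=ap$.

Let $s>1$. If $2s-1>n$, these two kernels are bounded.
Otherwise they are $o(|x-y|^{2s-2-n})$ near the diagonal, where $L_0(x,y)\ge c|x-y|^{2s-2-n}$.
In both cases they are bounded in absolute value by $\frac12L_0(x,y)+C$.
Hence $\Theta\ge\frac12L_0(p-\rho)-C(A)\ge-C(A)$, because $p-\rho\ge-\frac12$.

The claim gives $\rho\le Ae^{C(A)T}$. Then $|\Theta|\le C(A,T)$, and the assertion follows along the trajectories of $u$.
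\end{proof}

\section{Parameterization Tracking with the Linear Elasticity Metric}

\paragraph{Pre-Shape Descents}
Let $\D\subset\R^{n+1}$ be a bounded smooth domain.
The mesh on $M$ is described by a smooth density $g>0$ with $\int g\,\dd y=1$.
For $\varphi\in\Emb(M,\D)$ and $\Gamma=\varphi(M)$, the node density $\rho_\varphi$ is the density of $\varphi_*(g\,\dd y)$ with respect to the surface measure $\sigma$ of $\Gamma$.
Following \cite{LS1}, we take $f_\Gamma=q/\int_\Gamma q\,\dd\sigma$ with a smooth $q>0$ on $\overline\D$.
On a given shape, every smooth positive target of mass one has this form.
For $V$ tangent to $\Gamma$, the pre-shape derivative of \eqref{eq:J} is \cite[proof of Prop.~3]{LS1}
\begin{equation}\label{eq:DJ}
\mathfrak D\J(\varphi)[V]=\int_\Gamma\rho_\varphi\nabla_\Gamma(\rho_\varphi-f_\Gamma)\cdot V\,\dd\sigma .
\end{equation}
For general $V$, the right side is the tangential component $\langle g^{\mathcal T}_\varphi,V\rangle$ of the derivative.

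The metric of \cite[Sec.~3]{LS1} on $H^1_0(\D,\R^{n+1})$ is
\[
\mathfrak a_\Gamma(U,V)=\alpha_{\rm LE}\int_\D\mu\,\epsilon(U):\epsilon(V)\,\dd x+\alpha_{L^2}\int_\D U\cdot V\,\dd x .
\]
Here $\epsilon$ is the symmetric gradient and $\alpha_{\rm LE},\alpha_{L^2}>0$.
The coefficient $\mu$ is harmonic in $\D\setminus\Gamma$, with values $\mu_{\max}>0$ on $\Gamma$ and $\mu_{\min}>0$ on $\partial\D$.

\begin{definition}[Pre-Shape Descent]
A smooth path $\varphi_t\in\Emb(M,\D)$ with shapes $\Gamma_t$ is a \emph{pre-shape descent with weight $\kappa>0$} if $\partial_t\varphi_t=U_t\circ\varphi_t$ for fields $U_t\in H_0^1$ with
\begin{equation}\label{eq:descent}
\mathfrak a_{\Gamma_t}(U_t,V)=-\kappa\,\mathfrak D\J(\varphi_t)[V]\qquad\text{for all }V\in H^1_0\text{ tangent to }\Gamma_t .
\end{equation}
The flow $\Phi_t$ of $U_t$ on $\overline\D$ is the \emph{deformation of the volume mesh}.
\end{definition}

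Condition \eqref{eq:descent} leaves the motion of the shape free.
If $\Gamma_t$ is constant, then $-U_t$ is the gradient of $\kappa\J$ on the fiber.
This is the $\mathfrak a$-orthogonal projection of the gradient implemented in \cite{LS1} onto the fields tangent to $\Gamma$.
The projection makes the shape exactly invariant, since the representative of $g_\varphi^{\mathcal T}$ in all of $H^1_0$ need not be tangent.

A classical shape gradient is $\mathfrak a$-orthogonal to all tangent fields.
Following its negative together with the negative fiber gradient therefore gives a pre-shape descent.
Its shapes are exactly those of the unregularized shape optimization, as intended by the bilevel formulation in \cite[Remark~2]{LS2}.

To apply Section \ref{sec:general} we reduce the metric to the shape.
For $v\in H^{1/2}(\Gamma,\R^{n+1})$ let $\mathcal Ev\in H^1_0$ be the extension of least energy.
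Define $\mathcal N$ by $\int_\Gamma\mathcal Nv\cdot w\,\dd\sigma=\mathfrak a_\Gamma(\mathcal Ev,\mathcal Ew)$.
Let $\Pi$ be the pointwise projection onto the tangent spaces of $\Gamma$.

\begin{proposition}[The Elasticity Metric is Isotropic of Order $1/2$]\label{prop:SP}
The operator $\mathcal N$ is invertible, and $\Pi\mathcal N\Pi$ has a symmetric inverse $S$ on tangent fields, which is coercive on $H^{-1/2}$.
Both $\mathcal N^{-1}$ and $S$ belong to $\Psi^{-1}$.
The operators $S$ and $\Pi\mathcal N^{-1}\Pi$ have the principal symbol
\begin{equation}\label{eq:symbol}
\frac{1}{\alpha_{\rm LE}\,\mu_{\max}|\zeta|}\Big(I-\frac{\zeta\zeta^T}{4|\zeta|^2}\Big).
\end{equation}
Pulled back to $M$, these operators depend smoothly on the embedding, with uniform bounds on compact subsets of $\Emb(M,\D)$.
\end{proposition}

\begin{proof}
By Korn's inequality and the trace theorem, $\mathcal N$ is coercive on $H^{1/2}$. It is clearly symmetric.
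The coefficient $\mu$ is smooth up to $\Gamma$ from each side.
So $\mathcal N$ is the sum of two Dirichlet-to-Neumann operators of strongly elliptic systems with smooth coefficients.
Such an operator is a classical pseudodifferential operator of order one, and its principal symbol is that of the half-space problem with frozen principal part \cite[Ch.~XX]{Hor}.
Coercivity makes $\mathcal N$ and $\Pi\mathcal N\Pi$ elliptic and invertible, so their inverses are classical of order $-1$.

Nearby shapes can be carried to a fixed one by ambient diffeomorphisms, so that only the coefficients vary.
The symbolic parametrices and the elliptic estimates for their remainders are smooth and locally uniform in the coefficients.
This gives the last assertion.

In the frozen problem, $\mathcal N^{-1}$ maps a force on the hyperplane to the trace of its displacement.
Let $\zeta'=(\zeta,\zeta_{n+1})$ be the full frequency.
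The system has the symbol $\frac12\alpha_{\rm LE}\mu_{\max}(|\zeta'|^2I+\zeta'\zeta'^T)$, so $\mathcal N^{-1}$ has the principal symbol
\[
\frac{1}{\pi\alpha_{\rm LE}\mu_{\max}}\int_\R\Big(\frac{I}{|\zeta'|^2}-\frac{\zeta'\zeta'^T}{2|\zeta'|^4}\Big)\dd\zeta_{n+1}.
\]
The mixed tangential-normal entries of the integrand are odd in $\zeta_{n+1}$.
So this matrix is block diagonal, and $S$ has the same principal symbol as $\Pi\mathcal N^{-1}\Pi$.
The integrals of $|\zeta'|^{-2}$ and $|\zeta'|^{-4}$ are $\pi/|\zeta|$ and $\pi/(2|\zeta|^3)$, which gives \eqref{eq:symbol}.
\end{proof}

\begin{proposition}[Reduction to a Tracking Flow]\label{prop:reduction}
Let $\psi_t$, $t\ge0$, be a smooth path in a compact subset of $\Emb(M,\D)$, with $\partial_t\psi_t$ bounded in $C^\infty$.
Let $\varphi_0(M)=\psi_0(M)$.
In the time variable $\kappa t$, pre-shape descents from $\varphi_0$ with shapes $\psi_t(M)$ correspond bijectively to solutions of a tracking flow of order $1/2$ with initial value $\rho_{\varphi_0}\circ\psi_0$.
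The data do not depend on $\varphi_0$ or $g$, their bounds are uniform in $\kappa\ge1$, and
\begin{equation}\label{eq:nu}
\nu_k(\kappa t)\le C_k\,\kappa^{-1}\|\partial_t\psi_t\|_{C^{k+2}} .
\end{equation}
\end{proposition}

\begin{proof}
Pull back all objects by $\psi_t$, and let $h_t$ be the induced metric.
Write $\varphi_t=\psi_t\circ X_t$ with $X_t\in\operatorname{Diff}(M)$ and $\partial_tX_t=u_t\circ X_t$.
Then $U_t$ has the trace $\partial_t\psi_t+u_t$.
Testing \eqref{eq:descent} with fields that vanish on $\Gamma_t$ gives $U_t=\mathcal E(\partial_t\psi_t+u_t)$.
By \eqref{eq:DJ}, testing with extensions of tangent fields gives
\begin{equation}\label{eq:u}
u=-S\,\Pi\,\mathcal N\partial_t\psi-\kappa\,S\big(\rho\nabla(\rho-f)\big).
\end{equation}
Together these two identities are equivalent to \eqref{eq:descent}.
The relation $\rho_t\sigma_t=(X_t)_*(g\,\dd y)$ is equivalent to the continuity equation in \eqref{eq:flow} with the stated initial value.

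After rescaling time we obtain \eqref{eq:flow} with $b=-\kappa^{-1}S\Pi\mathcal N\partial_t\psi$.
Proposition \ref{prop:SP} gives the conditions of Definition \ref{def:data}, with $a_t=3/(4\alpha_{\rm LE}\mu_{\max})$, and it gives \eqref{eq:nu}.
Conversely, a solution $\rho$ defines $u$ by \eqref{eq:u}.
The flow $X_t$ of $u$ starting at $\psi_0^{-1}\circ\varphi_0$ then defines a descent with density $\rho$.
\end{proof}

\paragraph{Mesh Quality Optimization on a Fixed Shape}
We use the following consequence of Gronwall's lemma.
If $\|u_t\|_{C^k}$ is integrable over $[0,T)$ for every $k$, where $T\le\infty$, then the flow $X_t$ and its inverse are bounded in $C^\infty$, and $X_t$ converges in $C^\infty$ to a diffeomorphism as $t\uparrow T$.

\begin{theorem}[Global Convergence on a Fiber]\label{thm:fixed}
Let $\varphi_0\in\Emb(M,\D)$ and $\Gamma=\varphi_0(M)$.
There is a unique pre-shape descent with weight $1$ and constant shape $\Gamma$ starting at $\varphi_0$, and it exists for all $t\ge0$.
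\begin{itemize}
\item[(i)] There are $\lambda,T_0,C_k>0$, depending only on $\Gamma$, $f_\Gamma$ and $\mathfrak a_\Gamma$, such that $\J(\varphi_t)\le e^{-2\lambda t}\J(\varphi_0)$ for all $t\ge0$, and
\[
\|\rho_{\varphi_t}-f_\Gamma\|_{C^k(\Gamma)}\le C_ke^{-\lambda t}\qquad\text{for all }t\ge T_0\text{ and all }k .
\]
\item[(ii)] The $\varphi_t$ converge exponentially in $C^\infty$ to an embedding $\varphi_\infty$ with $\rho_{\varphi_\infty}=f_\Gamma$.
\item[(iii)] The $\Phi_t$ are homeomorphisms of $\overline\D$ fixing $\partial\D$, with $\Phi_t\circ\varphi_0=\varphi_t$. They are bi-Lipschitz uniformly in $t$, and they converge uniformly.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Proposition \ref{prop:reduction} to a constant path $\psi$ with image $\Gamma$, chosen independently of $\varphi_0$ and $g$.
The data are static, so $\nu_k=0$.
Existence, uniqueness and (i) follow from Theorem \ref{thm:general}, inequality \eqref{eq:z} and the Sobolev embedding.
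By (i) and \eqref{eq:u}, the field $u_t$ decays exponentially in every $C^k$, which gives (ii).

Schauder estimates on both sides of $\Gamma$ give $\|U_t\|_{W^{1,\infty}(\D)}\le C\|u_t\|_{C^2}$, and this is integrable in $t$.
So the $\Phi_t$ converge uniformly, and the Lipschitz constants of $\Phi_t$ and $\Phi_t^{-1}$ are at most $\exp\int_0^\infty\|\nabla U_t\|_\infty\,\dd t$.
This gives (iii).
\end{proof}

The constants in (ii) and (iii) depend on the initial mesh.
This is unavoidable, since a very uneven mesh can only be repaired by a large deformation.

\paragraph{Simultaneous Shape and Mesh Optimization}
The path of shapes in the next theorem is arbitrary.
It may come from any shape objective, with or without PDE constraints.

\begin{theorem}[Descent over Moving Shapes]\label{thm:moving}
Let $\psi_t$, $0\le t<T\le\infty$, be a smooth path in $\Emb(M,\D)$ with shapes $\Gamma_t$.
\begin{itemize}
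\item[(i)] For every $\kappa>0$ and every $\varphi_0$ with image $\Gamma_0$, there is a unique pre-shape descent with shapes $\Gamma_t$ on all of $[0,T)$.
\item[(ii)] Let $T=\infty$ and let $\psi_t$ be as in Proposition \ref{prop:reduction}. There are $\kappa_0,\lambda,T_0,C_k>0$, independent of $\varphi_0$ and $g$, such that for $\kappa\ge\kappa_0$ and $t\ge T_0/\kappa$,
\[
\|\rho_{\varphi_t}-f_{\Gamma_t}\|_{C^k(\Gamma_t)}\le C_k\big(e^{-\lambda\kappa t}+\kappa^{-1}\big).
\]
\item[(iii)] Assume in addition that each $\|\partial_t\psi_t\|_{C^k}$ is integrable and tends to zero. Then for every $\kappa>0$ the descent converges in $C^\infty$ to an embedding with $\J=0$.
\end{itemize}
\end{theorem}

\begin{proof}
On each compact subinterval, $\psi_t$ agrees with a smooth path on $[0,\infty)$ that is eventually constant.
So (i) follows from Proposition \ref{prop:reduction} and Theorem \ref{thm:general}(i).
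For large $\kappa$, \eqref{eq:nu} gives $\nu_0\le\varepsilon_0$ and $\nu_k\le C_k/\kappa$, so (ii) follows from \eqref{eq:main}.

In (iii) we have $\nu_0\le\varepsilon_0$ from some time on, and we apply Theorem \ref{thm:general}(ii) from that time.
The right side of \eqref{eq:main} is integrable and tends to zero.
By \eqref{eq:u}, each $\|u_t\|_{C^k}$ is integrable.
Hence $X_t$ converges to a diffeomorphism and $\psi_t$ to an embedding, and the limit of $\psi_t\circ X_t$ has $\J=0$.
\end{proof}

It remains to consider the unprojected gradient, as implemented in \cite[Sec.~3]{LS1} and \cite[eq.~(13)]{LS2}. Its flow is
\begin{equation}\label{eq:unprojected}
\partial_t\varphi_t=(W_t-\kappa\tilde U_t)\circ\varphi_t,\qquad\mathfrak a_{\Gamma_t}(\tilde U_t,V)=\langle g^{\mathcal T}_{\varphi_t},V\rangle\quad\text{for all }V\in H_0^1 ,
\end{equation}
where $W_t$ is the descent field of the shape objective, and $W_t=0$ in \cite{LS1}.
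Now the density acts back on the shape, so we must not assume any regularity of the shapes in time at the endpoint.

\begin{theorem}[The Mesh Cannot Fail Before the Shape]\label{thm:criterion}
Let $\varphi_t$ be a smooth solution of \eqref{eq:unprojected} on $[0,T)$, $T<\infty$, with $W_t$ bounded in $C^k(\Gamma_t)$ for every $k$.
Assume that the unparameterized shapes $\Gamma_t$ converge in $C^\infty$, as normal graphs, to a smooth shape $\Gamma_T\subset\D$.
Then $\varphi_t$ converges in $C^\infty$ to an embedding as $t\uparrow T$.
\end{theorem}

\begin{proof}
Let $\pi$ be the nearest point projection onto $\Gamma_T$.
For $t$ near $T$ put $\psi_t=(\pi|_{\Gamma_t})^{-1}$ and $X_t=\pi\circ\varphi_t$.
The $\psi_t$ converge in $C^\infty$ to the inclusion of $\Gamma_T$, which we use as the fixed manifold of Section \ref{sec:general}.
The velocity on $\Gamma_t$ is
\[
v=W-\kappa\,\mathcal N^{-1}(\nabla_\Gamma p-\rho\nabla_\Gamma f).
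\]
Pulled back by $\psi_t$, the density satisfies $\partial_t\rho+u\cdot\nabla\rho=-\rho\Theta$ with $u=D\pi\,v$ and $\Theta=\dv_\Gamma v$.

The difference $\dv_\Gamma v-\dv_\Gamma\Pi v$ contains no derivatives of $v$.
By Proposition \ref{prop:SP}, the operator $L=-\kappa\dv_\Gamma\mathcal N^{-1}\nabla_\Gamma$ therefore has the principal symbol $3\kappa|\zeta|/(4\alpha_{\rm LE}\mu_{\max})$.
So this is an equation of type $1$.
Note that Definition \ref{def:type} asks for no bounds on time derivatives of the coefficients.

By Corollary \ref{cor:smooth}(i), $\rho_t$ and hence $u_t$ are bounded in $C^\infty$ up to time $T$.
Thus $X_t$ converges to a diffeomorphism, and $\varphi_t=\psi_t\circ X_t$ converges to an embedding.
\end{proof}

\section{Conclusion and Outlook}
We showed that the fiber gradient flow of the parameterization tracking problem in the linear elasticity metric converges from every smooth initial mesh.
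The node density is repaired within a time that does not depend on that mesh, and the volume mesh stays uniformly bi-Lipschitz.
The uniform recovery is a property of isotropic metrics of order below one, and it persists over moving shapes when the weight is large.

Several questions remain.
Our results concern the continuous flow, and a step size rule that carries them over to the finite element iteration is still to be found.
For the unprojected gradient we have not shown that the shape stays smooth.
Tracking of volume densities has order one and involves a boundary, so it is not covered.
Finally, $\J$ sees only cell volumes, and it would be useful to know how the aspect ratios of the limit mesh depend on the initial one.

\end{document}
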